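# A Complexity Trichotomy for the Manufacturer's Mixed Pallet Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manufacturer selects a limited number of mixed pallet designs from a given list so as to minimize the holding and backlogging costs of its customers. Yaman and Şen proved this problem NP-hard in the ordinary sense. We first classify the cases obtained by placing constant bounds on any of five parameters: the numbers of products, customers, periods, offered designs and rows per pallet. With one exception, each case is shown to be polynomially solvable, NP-hard but pseudo-polynomially solvable, or strongly NP-hard. For the exception we give a randomized pseudo-polynomial algorithm. In particular, with two products and unit costs, deciding whether the optimal cost is zero is strongly NP-hard, both for one customer with many periods and for many customers with one period. Hence no approximation ratio can be guaranteed in polynomial time unless P = NP. We also show that, with many periods and time-varying costs, the problem is NP-hard for one customer, two products and a single given mixed pallet.

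**Keywords** Mixed pallet design, lot sizing, strong NP-hardness, inapproximability, dynamic programming

## 1. Introduction

A retailer that sells little of a product cannot afford to buy it in full pallets. Its supplier can respond by offering a few standard pallets that contain several products. Yaman and Şen (2008) met this situation at a beverage producer and called the choice of these pallets the *mixed pallet design problem*. Their Theorem 1 states that the problem is NP-hard. The proof reduces the integer knapsack problem to an instance with one customer, one period and two products.

That reduction needs exponentially many rows in a pallet and an unbounded number of offered designs. It does not exclude a pseudo-polynomial algorithm, and it says nothing about small pallets or about a manufacturer that offers only one or two designs. We know of no later work that answers these questions. Related models from retailing, such as lot-type design (Gaul, Kurz and Rambau, 2008) and prepack optimization (Fischetti, Monaci and Salvagnin, 2016), have mainly been treated by integer programming and heuristics.

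Our reductions have several precedents. Finding a small additive generating set for given integers is NP-hard (Collins et al., 2007; Fagnot, Fertin and Vialette, 2009), and the encoding of vertex covers by sums goes back to Downey, Leong and Sethi (1981). Proposition 4 uses this idea with numbers of polynomial magnitude. The two-row case of Proposition 5 is a version of two-stage perfect matching, which is known to be NP-hard (Bampis et al., 2018; Chimani, Troost and Wiedera, 2020). Proposition 7 is close to the hardness results of Lagarias (1985) and Eisenbrand and Rothvoß (2009) for Diophantine approximation and mixing sets. Proposition 8 adapts an idea of Chen, Chen and Zhang (2020), who encode the items of a subset sum instance in the bounds of identical blocks of an integer program.

In this study, we determine which bounds on the size of an instance make the problem tractable. The problem is strongly NP-hard with two products, although the case considered by Yaman and Şen is pseudo-polynomially solvable. With one offered design the problem is always pseudo-polynomially solvable, whereas two designs suffice for strong NP-hardness when the numbers of products and periods are unbounded. The longest proof shows that ordering two products over time, at time-varying costs, is NP-hard even if only one mixed pallet exists.

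Section 2 states the classification and derives it from the propositions of the later sections. Section 3 contains the algorithms. Sections 4 and 5 treat the strongly and the weakly NP-hard cases, and Section 6 lists what remains open.

## 2. Problem Definition and Complexity

We use the model of Yaman and Şen (2008). There are a set $C$ of customers, a set $N$ of products and periods $1,\dots,\tau$. A pallet has $Q_1$ rows, and a row holds $Q_2$ units of one product. We write $Q$ for $Q_1$. The input lists a set $P$ of distinct mixed designs, where design $j$ has $q_{ij}$ rows of product $i$ and $\sum_i q_{ij}=Q$. An *offer* is a set of at most $m$ designs from $P$. Full pallets of every product are always available.

Each customer has its own demands $d_{it}$, holding costs $h_{it}$ and backlogging costs $\pi_{it}$. We omit the customer index. Let $y_{jt}$ be the number of pallets of an offered design $j$ bought in period $t$. Let $Y_{jt}$, $F_{it}$ and $D_{it}$ be the totals, over periods $1,\dots,t$, of the pallets of design $j$, the full pallets of product $i$ and the demand for product $i$. The number of rows of product $i$ received by period $t$ is

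$$X_{it}=Z_{it}+QF_{it},\qquad\text{where } Z_{it}=\sum_j q_{ij}Y_{jt}.$$

The customer must satisfy $Q_2X_{i\tau}\ge D_{i\tau}$ for all $i$. It pays $\sum_{i,t}g_{it}(X_{it})$, where

$$g_{it}(X)=h_{it}(Q_2X-D_{it})^+ +\pi_{it}(D_{it}-Q_2X)^+ .$$

The problem is to find an offer and purchase plans of minimum total cost. All data are nonnegative integers written in binary, and $L$ denotes the input length.

A *class* of instances is given by upper bounds on $(|N|,|C|,\tau,m,Q)$, each a positive integer or $\infty$. The bounds on $|N|$ and $Q$ are at least 2, since otherwise no mixed pallet exists. A parameter is *bounded* if its bound is finite. We call the class $(\infty,1,1,\infty,2)$ *exceptional*.

**Theorem 1** *Consider any class other than the exceptional one.*

*(a) If all parameters in one of the sets $\{|N|,Q\}$, $\{m,Q\}$, $\{|N|,m,\tau\}$ are bounded, the problem is polynomially solvable.*

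*(b) Suppose that (a) does not apply. If the bound on $m$ is 1, or if all parameters in one of the sets $\{|N|,m\}$, $\{m,\tau\}$, $\{|N|,|C|,\tau\}$ are bounded, the problem is NP-hard and solvable in time polynomial in $L$ and $Q$.*

*(c) In all other cases, it is strongly NP-hard to decide whether the optimal cost is zero.*

*Moreover, if $\mathrm P\ne\mathrm{NP}$ and $0<\varepsilon<1$, no polynomial algorithm has approximation ratio $2^{L^{1-\varepsilon}}$ on a class in (b) or (c), except possibly when the bound on $m$ is 1 and $|N|$ is bounded.*

The proof uses the hardness results in Table 1, where *zero test* means deciding whether the optimal cost is zero. A hard zero test excludes every approximation ratio.

| Bounds (products, customers, periods, designs, rows) | Result | Reference |
|---|---|---|
| $(2,\infty,1,\infty,\infty)$, $(2,1,\infty,\infty,\infty)$ | zero test strongly NP-hard | Proposition 4 |
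| $(\infty,1,1,\infty,3)$, $(\infty,2,1,\infty,2)$, $(\infty,1,2,\infty,2)$ | zero test strongly NP-hard | Proposition 5 |
| $(\infty,1,\infty,2,\infty)$ | zero test strongly NP-hard | Proposition 6 |
| $(2,1,1,\infty,\infty)$ | zero test NP-hard | reduction of Yaman and Şen, see Section 5 |
| $(\infty,1,1,1,\infty)$ | ratio $2^{L^{1-\varepsilon}}$ NP-hard | Proposition 7 |
| $(2,1,\infty,2,\infty)$ | zero test NP-hard | Proposition 8 |
| $(2,1,\infty,1,\infty)$ | NP-hard | Proposition 10 |

Table 1: The hard classes

**Proof.** Proposition 2 gives the algorithms in (a) and (b).

In case (b), either $m$ or $|N|$ is bounded. Since (a) fails, $Q$ is unbounded, and so is one of $m$, $|N|$ and $\tau$. The last four rows of Table 1 now give NP-hardness and the claim on approximation.

Consider case (c). If $Q$ is bounded, then $|N|$ and $m$ are unbounded. As the class is not exceptional, it contains a class of Proposition 5. Now let $Q$ be unbounded. The bound on $m$ is at least 2. If it is finite, then $|N|$ and $\tau$ are unbounded and Proposition 6 applies. If it is infinite, one of $|N|$, $|C|$ and $\tau$ is unbounded, and Proposition 5 or Proposition 4 applies. $\square$

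The beverage producer's instances have at most three products and six rows, so they fall under (a) for any numbers of customers and periods. The degree of the polynomial is large, however, and we make no claim about practical running times.

## 3. Algorithms

We may assume $m\le|P|$. We also drop the condition $Q_2X_{i\tau}\ge D_{i\tau}$ and instead raise $\pi_{i\tau}$ above the cost of some feasible plan that uses only full pallets. Since the data are integers, this does not change the optimal plans. Each $g_{it}$ is convex, so it satisfies

$$g(b)+g(c)\le g(a)+g(d)\quad\text{whenever } b,c\in[a,d]\text{ and } b+c=a+d. \tag{1}$$

### 3.1 Bounds on the Numbers of Pallets

Demands may be exponentially large, so we first confine the variables to short intervals. The exchange argument is of the type used by Topkis (1978). Let $\Delta=m\tau Q$.

**Proposition 1** *For each customer, an optimal plan $F^0$ that uses only full pallets can be computed in polynomial time. For every offer, the customer has an optimal plan with $y_{jt}<Q$ and $F^0_{it}-\Delta\le F_{it}\le F^0_{it}$ for all $i,j,t$.*

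**Proof.** Fix a product and omit its index. The sequence $F^0$ minimizes $\phi^0(F)=\sum_t g_t(QF_t)$ over nondecreasing sequences of nonnegative integers. Call 0 and the floors and ceilings of the numbers $D_t/(QQ_2)$ *candidates*. Take a minimizer with the least sum, and suppose that one of its values $a$ is not a candidate. All entries equal to $a$ can be moved together to $a-1$ or to $a+1$, and their cost is affine on $[a-1,a+1]$. By optimality this cost is constant, so moving them down contradicts the choice of the minimizer. Thus some minimizer uses only candidates, and it can be found as a shortest path.

Now take an optimal plan for a given offer. Any $Q$ pallets of design $j$ bought in one period can be replaced by $q_{ij}$ full pallets of each product $i$. So we may assume $y_{jt}<Q$, which gives $0\le Z_t\le Q\Delta$. The full pallet sequence $F$ of the product minimizes $\phi(F)=\sum_t g_t(Z_t+QF_t)$. Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. Applying (1) in each period gives

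$$\phi(F\wedge F^0)+\phi^0(F\vee F^0)\le\phi(F)+\phi^0(F^0),$$
$$\phi\big(F\vee(F^0-\Delta)\big)+\phi^0\big(F^0\wedge(F+\Delta)\big)\le\phi(F)+\phi^0(F^0).$$

All four new sequences are nonnegative and nondecreasing. Since $F^0$ minimizes $\phi^0$, we may replace $F$ by $F\wedge F^0$, and then replace the new $F$ by $F\vee(F^0-\Delta)$, without losing optimality. $\square$

### 3.2 Polynomial and Pseudo-polynomial Cases

**Proposition 2** *The problem is polynomially solvable under the conditions of Theorem 1(a). It is solvable in time polynomial in $L$ and $Q$ under the conditions of Theorem 1(b).*

**Proof.** When $m$ is bounded, we enumerate the offers and treat each customer separately. For fixed mixed purchases, the best full pallet purchases within the intervals of Proposition 1 are found by one shortest path computation per product.

*$m$ and one of $|N|$, $Q$ bounded.* The offered designs contain $n'\le\min\{|N|,mQ\}$ products. For the other products we use $F^0$. The state in period $t$ consists of the numbers $Y_{jt}$ and the $n'$ remaining numbers $F_{it}$. By Proposition 1, at most $(\tau Q)^m(\Delta+1)^{n'}$ states per period are needed. A plan is a componentwise nondecreasing sequence of states, so an optimal plan is a shortest path. The time is polynomial in $L$ and $Q$.

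*$|N|$ and $Q$ bounded.* Here $m\le|P|\le(Q+1)^{|N|}$, so the previous case applies.

*$|N|$, $m$ and $\tau$ bounded.* A customer's problem is an integer linear program with a bounded number of variables. Such programs are polynomially solvable (Lenstra, 1983).

*$m$ and $\tau$ bounded.* We enumerate the at most $Q^{m\tau}$ choices of $(y_{jt})$.

*$|N|$, $|C|$ and $\tau$ bounded.* We process the designs one by one. A state records the number of designs selected so far and, for every customer, the partial sums $Z_{it}\in[0,Q\Delta]$. A design is either skipped or selected with one of $Q^{|C|\tau}$ purchase vectors. We compute all reachable states with at most $m$ selected designs and complete each of them with full pallets.

*$m=1$.* Omit the design index and put $V_{it}=-F_{it}$. The costs become $g_{it}(q_iY_t-QV_{it})$, and the constraints become $Y_t\le Y_{t+1}$ and $V_{i,t+1}\le V_{it}$. Each variable lies in an interval of length at most $\tau Q$. As in Hochbaum and Naor (1994), introduce binary variables for the statements $Y_t\ge a$ and $V_{it}\ge b$. In these variables the cost is quadratic. Its quadratic coefficients are the mixed differences

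$$g_{it}(x+q_i-Q)-g_{it}(x+q_i)-g_{it}(x-Q)+g_{it}(x),$$

which are nonpositive by (1). Every constraint between binary variables, including those that link successive thresholds, has the form $u\le v$. We replace it by a large multiple of $u(1-v)$ in the objective. A quadratic function of binary variables with nonpositive quadratic coefficients is minimized by one minimum cut computation (Picard and Ratliff, 1975). $\square$

For the exceptional class we have a weaker result.

**Proposition 3** *The exceptional class has a randomized pseudo-polynomial algorithm. Hence it is not strongly NP-hard unless $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** By Proposition 1, no design needs to be bought twice. So we may limit the number of mixed pallets bought to $m$, instead of the number of designs. Give a pallet with rows of products $u$ and $v$ the weight $h_u+h_v$, where $u=v$ for a full pallet. We must supply at least $\lceil d_i/Q_2\rceil$ rows of each product $i$ at minimum weight.

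Create a node for each required row and a twin for each such node. A pallet type with products $u,v$ gives an edge between any two distinct nodes of products $u$ and $v$. It also gives an edge from each node of product $u$ or $v$ to its twin. Join all pairs of twins by edges of weight zero that represent no pallet. Every perfect matching gives a plan that meets the demand. Conversely, a plan that meets the demand and has no superfluous pallet gives a perfect matching, because the twins left over are even in number.

Add to each edge of a mixed pallet a number that exceeds the weight of every perfect matching. The total weight then determines both the original weight and the number of mixed pallets. A perfect matching of prescribed weight can be found in randomized time polynomial in the size of the graph and the largest weight. This is the exact matching algorithm of Mulmuley, Vazirani and Vazirani (1987), applied after subdividing the edges. We try all totals. $\square$

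## 4. Strongly NP-hard Cases

In all reductions, $Q_2=1$ and unspecified costs are zero. When we prescribe cumulative demands in some periods, the other periods have no demand. A *filler* is a product without demand or cost that completes the designs to $Q$ rows. A *closing period* is a last period without demand or cost, in which full pallets clear any backlog for free. Unless another source is given, the problems from which we reduce are NP-complete problems listed by Garey and Johnson (1979).

### 4.1 Unit Costs

In this subsection all holding and backlogging costs equal 1. An *order* is a demand vector. A list of orders can be assigned to different customers in one period, or to one customer in successive periods. In both cases, the optimal cost is zero if and only if some offer allows every order to be filled exactly.

**Proposition 4** *The zero test is strongly NP-hard with two products, unit costs and $P$ equal to the set of all mixed designs. This holds for $\tau=1$, and it also holds for $|C|=1$.*

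**Proof.** Consider a vertex cover instance with vertices $1,\dots,\nu$, at least one edge and budget $\kappa\le\nu$. List every edge $(\kappa+1)^2+\kappa+1$ times, and let $e_1,\dots,e_M$ be the resulting list. Put $\sigma_a=a+2Ma^2$, a Sidon sequence in the manner of Erdős and Turán (1941). For indices in $\{1,\dots,M\}$,

$$\sigma_a-\sigma_b=\sigma_c-\sigma_d\ \text{ and }\ a\ne b\quad\text{imply}\quad a=c. \tag{2}$$

Indeed, reduction modulo $2M$ gives $a-b=c-d$, and then $a+b=c+d$ follows.

Let $z_a=(\nu+1)(2\sigma_M+\sigma_a)$, $Q=z_M+1$ and $m=2M+\kappa$. Identify a pallet with its number of rows of product 1. Call the $2M$ distinct numbers $z_a-v$ with $v\in e_a$ *forced*. There is an order $(f,Q-f)$ for each forced number $f$, and an order $(z_a,2Q-z_a)$ for each $a$. All numbers, and also $|P|=Q-1$, are polynomially bounded.

Given a vertex cover of size at most $\kappa$, offer the forced designs and the designs $v$ for $v$ in the cover. Every order can be filled, since $z_a=(z_a-v)+v$.

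Conversely, suppose that all orders can be filled. An order $(f,Q-f)$ consists of one pallet, so all forced designs are offered. Call the other offered designs *free*. There are at most $\kappa$ of them. As $z_a<Q$, each $z_a$ is a sum of two numbers that are zero, forced or free. It is not a sum of two forced numbers, because such a sum exceeds $4(\nu+1)\sigma_M$. It is not itself forced, because it is divisible by $\nu+1$. At most $(\kappa+1)^2$ of the $z_a$ are sums of two numbers that are zero or free.

Hence every edge has at least $\kappa+1$ copies $a$ for which $z_a$ is a free number plus a forced number. Two of them, $a\ne b$, use the same free number $s$:

$$z_a=s+z_c-v,\qquad z_b=s+z_d-w,\qquad v\in e_c,\ w\in e_d .$$

Reduction modulo $\nu+1$ gives $v=w$. Then (2) gives $a=c$, so $s=v\in e_a$. The free designs therefore contain a vertex cover. $\square$

**Proposition 5** *With unit costs, the zero test is strongly NP-hard for $Q=3$ and one order, and for $Q=2$ and two orders.*

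**Proof.** The first case is exact cover by 3-sets. The products are the elements, the designs are the triples, $m=|P|$, and the order contains one unit of each product.

For $Q=2$, the designs are the edges of a graph on the products. An order for one unit of each product in a set $V$ is filled exactly by a perfect matching of $V$. Take a 3-SAT formula with $E$ clauses. For a variable with $o\ge1$ occurrences, create a cycle with vertices $0,\dots,4o-1$. Its two perfect matchings represent the truth values, and the one containing $\{0,1\}$ means true. Occurrence $l\in\{0,\dots,o-1\}$ has the *literal edge* $\{4l,4l+1\}$ if it is positive and $\{4l+1,4l+2\}$ if it is negative. For a clause with literal edges $u_1v_1,u_2v_2,u_3v_3$, add two vertices adjacent to $u_1,u_2,u_3$ and two vertices adjacent to $v_1,v_2,v_3$.

The first order is the set $V_1$ of cycle vertices. The second is the set $V_2$ of added vertices and ends of literal edges. The only cycle edges inside $V_2$ are the literal edges. So a perfect matching of $V_2$ consists, for each clause, of four edges outside the cycles and one literal edge, which can be any of the three. Let $m=|V_1|/2+4E$. The two matchings together use at most $m$ designs if and only if all chosen literal edges belong to the matching of $V_1$. This is possible exactly when the formula is satisfiable. $\square$

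### 4.2 Two Mixed Pallets

The next result shows that the minimum cut algorithm for $m=1$ has no counterpart for $m=2$, unless P = NP.

**Proposition 6** *The zero test is strongly NP-hard with one customer, $m=|P|=2$ and costs in $\{0,1\}$.*

**Proof.** Take a 3-SAT formula. There is a *stage* for each variable, followed by a stage for each clause. Stage $t$ consists of periods $2t-1$ and $2t$, and a closing period follows the last stage $S$. Let $\mathbf y_t=(Y_{1,2t},Y_{2,2t})$. For a nonzero $\varphi\in\mathbb Z_+^2$, a new product with $\varphi_1$ rows in design 1 and $\varphi_2$ rows in design 2 can express either of two conditions:

$$\varphi\cdot\mathbf y_t\le\theta' \qquad(\theta'\ge0), \tag{3}$$
$$\varphi\cdot\mathbf y_s\ge\theta\ \text{ or }\ \varphi\cdot\mathbf y_t\le\theta'\qquad(s\le t,\ \theta\ge0,\ \theta'\ge-1). \tag{4}$$

For (3), the product has cumulative demand $\theta'$ and holding cost 1 in period $2t$. For (4), it has cumulative demand $\theta$ and backlogging cost 1 in period $2s-1$, and cumulative demand $Q+\theta'$ and holding cost 1 in period $2t$. We take $Q$ larger than every $\theta$, than the number of rows assigned to each design, and than $1+\varphi\cdot\mathbf y$ for all $\varphi$ used and all $\mathbf y\in[0,43(S+1)]^2$. A filler completes the designs.

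A plan of cost zero clearly satisfies (3). It also satisfies (4): if $\varphi\cdot\mathbf y_s<\theta$, a full pallet of the product must have been bought by period $2s-1$, and then $\varphi\cdot\mathbf y_t+Q\le Q+\theta'$. Conversely, let a nondecreasing sequence in $[0,43(S+1)]^2$ satisfy the conditions. Buy the mixed pallets in the odd periods. For each condition (4) whose first alternative fails, buy one full pallet of its product in period 1. Buy no other full pallets before the closing period. This plan has cost zero.

Put $\mathbf u_t=\mathbf y_t-(43t,43t)$. Conditions (3), and conditions (4) with $\theta'=-1$, force $\mathbf u_t\in\{0,\dots,42\}^2$. Every such choice makes $(\mathbf y_t)$ nondecreasing. The vector $\varphi=(1,43)$ takes distinct values on this square, so (4) with $s=t$ can exclude any single point. We can thus restrict each $\mathbf u_t$ to any subset of the square.

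For a variable stage we allow $(1,0)$, meaning true, and $(0,1)$, meaning false. For $j=1,\dots,6$, let $\varphi^j=(2j,7)$ and $\mathbf b^j=(7j,36-j^2)$. Then

$$\varphi^j\cdot\mathbf b^l=\varphi^j\cdot\mathbf b^j-7(j-l)^2 .$$

Give the $l$-th literal of a clause the index $l$ if it is negative and $l+3$ if it is positive. For a clause stage $t$, allow the three points $\mathbf b^j$ given by the indices of its literals. For its literal with index $j$ and variable stage $s$, impose

$$\varphi^j\cdot\mathbf u_s\ge\max\{2j,7\}\quad\text{or}\quad\varphi^j\cdot\mathbf u_t\le\varphi^j\cdot\mathbf b^j-1 .$$

The first alternative says that the literal is true, and the second says that $\mathbf u_t\ne\mathbf b^j$. So all conditions can be met exactly when the formula is satisfiable. All numbers are polynomially bounded. $\square$

## 5. Weakly NP-hard Cases

Given positive integers $a_1,\dots,a_r,b$, it is NP-complete to decide whether

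$$a_1x_1+\dots+a_rx_r=b \tag{5}$$

has a solution in nonnegative integers (Papadimitriou and Steiglitz, 1982, Section 15.7). The reduction of Yaman and Şen, applied to (5), gives the fourth row of Table 1. Take $Q>\max\{b,a_1,\dots,a_r\}$, designs $(a_i,Q-a_i)$, $m=|P|$, demand $(b,0)$ and holding costs $(1,0)$. The optimal cost is zero exactly when (5) is solvable. The rest of this section concerns one or two designs.

### 5.1 Hardness of Approximation

**Proposition 7** *For every $0<\varepsilon<1$, approximation within $2^{L^{1-\varepsilon}}$ is NP-hard with one customer, one period and $m=|P|=1$.*

**Proof.** Consider (5) and an integer $\lambda\ge1$. Let $\Lambda=2^\lambda(b+r)$ and $p=1+\Lambda a_1\cdots a_r$, which is coprime to every $a_i$. For $i<r$, choose $\rho_i\in[p,2p)$ with $\rho_ia_i\equiv a_{i+1}\pmod p$. Choose $b'\in[0,p)$ with $a_1b'\equiv b\pmod p$. Put $M_1=1$, $M_{i+1}=\rho_iM_i$ and $Q=pM_r$. Then $a_1M_i\equiv a_i\pmod p$.

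The design contains the following products and a filler.

- Product 0 has $Q/p$ rows, demand $Q^2+b'Q/p$ and holding cost $\Lambda p$.
- Product $i$, for $1\le i<r$, has $Q/M_{i+1}$ rows, demand $Q^2$ and holding cost $\rho_i$.
- Product $r$ has one row, demand 0 and holding cost $p$.

These products occupy at most $(r+1)Q/p<Q$ rows. Suppose that $y$ mixed pallets are bought. Full pallets do not change inventories modulo $Q$, so the cost is at least

$$Q\Big(\Lambda\big((y-b')\bmod p\big)+\sum_{i<r}\frac{y\bmod M_{i+1}}{M_i}+\frac{y}{M_r}\Big),$$

and this value can be attained if $y\le Q$. Write $y=\sum_i x_iM_i$ with $0\le x_i<\rho_i$ for $i<r$. The term of product $i\ge1$ inside the parentheses lies in $[x_i,x_i+1)$. The term of product 0 vanishes exactly when $\sum_i a_ix_i\equiv b\pmod p$.

A solution of (5) has $\sum_i x_i\le b<p$. It gives $y<Q$ and a cost of at most $Q(b+r)$. Conversely, a cost below $Q\Lambda$ implies the congruence and $\sum_i x_i<\Lambda$. Both sides of the congruence are then below $p$, so (5) holds. The gap is therefore $2^\lambda$. Finally, $L$ is at most $\lambda$ times a polynomial in the length $\ell$ of (5). Taking $\lambda$ to be a sufficiently large fixed power of $\ell$ gives $\lambda>L^{1-\varepsilon}$. $\square$

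**Proposition 8** *The zero test is NP-hard with one customer, two products, $m=|P|=2$ and costs in $\{0,1\}$.*

**Proof.** We reduce from subset sum, that is, (5) with binary variables and $b\le\sum_i a_i$. Let $\delta=2+\sum_i a_i$. For $0<a<\delta$, consider the system

$$y_0+y_1+y_2+y_3=\delta-1,\qquad y_1+(\delta-1)y_2+\delta y_3=(\delta-1)(\delta-a) \tag{6}$$

in nonnegative integers. It is familiar from the monomial curve with exponents $0,1,\delta-1,\delta$. Reduction modulo $\delta$ shows that $y_1-y_2$ equals $a$ or $a-\delta$. In the first case $y_0+y_1=a$, and in the second $y_2+y_3=\delta-a$. So the only solutions are $(0,a,0,\delta-1-a)$ and $(a-1,0,\delta-a,0)$.

Let $W=r\delta$ and $Q=\delta W$. Pallet types $0,1,2,3$ have $0$, $W+1$, $(\delta-1)W$ and $Q$ rows of product 1, so types 1 and 2 are the mixed ones. Put $\beta_i=\sum_{l\le i}(\delta-1)(\delta-a_l)$. At the end of period $2i$ we require

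$$0\le X_1-W\beta_i\le b,\qquad 0\le i(\delta-1)Q-W\beta_i-X_2\le b,$$

with the first condition tightened to $X_1-W\beta_r=b$ for $i=r$. The lower bounds on $X_1,X_2$ are the cumulative demands of period $2i-1$, which has backlogging cost 1. The upper bounds are those of period $2i$, which has holding cost 1. Successive intervals are shifted by more than $b$, so the demands are nonnegative. We add a closing period.

In a plan of cost zero, $X_1+X_2$ is a multiple of $Q$ within $b$ of $i(\delta-1)Q$. Hence exactly $i(\delta-1)<W$ pallets have been bought by period $2i$. Since

$$X_1=W\big(Y_1+(\delta-1)Y_2+\delta Y_3\big)+Y_1$$

and $b<W$, the expression in parentheses equals $\beta_i$ and $Y_1=X_1-W\beta_i$. The purchases of periods $2i-1$ and $2i$ therefore satisfy (6) with $a=a_i$. They include 0 or $a_i$ pallets of type 1, and these numbers sum to $b$. Conversely, a subset with sum $b$ gives a plan of cost zero if the corresponding solutions of (6) are bought in the odd periods. $\square$

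### 5.2 Two Products and One Mixed Pallet

With two products and one design, all pallets are described by two numbers. We choose these numbers so that the customer's costs can depend on individual digits of the number of full pallets bought. The digits are those of a numeration system derived from a continued fraction, a classical device associated with Ostrowski.

For an integer $A\ge10$, let $p_0=0$, $p_1=1$ and $p_{j+1}=Ap_j-p_{j-1}$. Then $p_{j+1}\ge(A-1)p_j$. For $s\ge2$, define

$$R=p_s,\qquad q=p_{s-1},\qquad \mathcal L=\{(z,x)\in\mathbb Z^2: x\equiv qz \pmod R\},\qquad \mathbf w_j=(p_j,p_{s-j}).$$

**Proposition 9** *The vectors $\mathbf w_0,\dots,\mathbf w_s$ belong to $\mathcal L$, and $q$ is coprime to $R$. If $1\le k<s$ and $(z,x)\in\mathcal L$ satisfies $|z|\le2p_k$ and $|x|\le4p_{s-k}$, then $z$ is a multiple of $p_k$.*

**Proof.** The vectors $\mathbf w_0=(0,R)$ and $\mathbf w_1=(1,q)$ form a basis of $\mathcal L$, and $\mathbf w_{j+1}=A\mathbf w_j-\mathbf w_{j-1}$. So any two consecutive vectors form a basis. From $\mathbf w_{s-1}=(q,1)\in\mathcal L$ we get $q^2\equiv1\pmod R$. The determinant of the basis $\mathbf w_{k+1},\mathbf w_k$ is

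$$R=p_{k+1}p_{s-k}-p_kp_{s-k-1}\ge(A-2)p_kp_{s-k}.$$

The determinant $zp_{s-k}-xp_k$ is a multiple of $R$ of absolute value at most $6p_kp_{s-k}<R$, so it is zero. Thus $(z,x)$ is parallel to the basis vector $\mathbf w_k$ and is an integer multiple of it. $\square$

**Proposition 10** *The problem is NP-hard with one customer, two products and $m=|P|=1$.*

**Proof.** Take an instance of not-all-equal 3-SAT. For each clause, add the clause with all three literals negated. We obtain an equivalent 3-SAT formula with variables $1,\dots,\nu$ and $E$ clauses, in which variable $v$ has $o_v$ positive and $o_v$ negative occurrences.

Let $A=10E$, $K=p_{2\nu+2}$ and $J=2\nu+7E+3$. Let $s$ be the least index with $p_s>8JK$. The design has $q$ rows of product 1 and $R$ rows of product 2, so $Q=q+R$. Put

$$\epsilon_k=2p_{s-k},\qquad H=\sum_v o_vp_{2v},\qquad \Theta=Q\big(H(K+E+1)-E+\tfrac12\big).$$

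The growth of the $p_j$ gives, for $2\le k\le s$,

$$6E\epsilon_k<Q/2,\qquad E+\sum_{l=2}^{k-1}p_l<p_k. \tag{7}$$

We construct an instance whose optimal cost is at most $\Theta$ exactly when the formula is satisfiable. A cost coefficient equal to $\lfloor\Theta\rfloor+1$ is called *prohibitive*.

*Tests.* The horizon consists of $J$ *tests* of three periods each, followed by a closing period. Test $i$ has a *level* $k\in\{2,\dots,2\nu+2\}\cup\{s\}$ and a *range* $[a,b]\subseteq[0,K]$. It may also have a *price* $\gamma(r-\kappa)^+$ or $\gamma(\kappa-r)^+$, where $\kappa\in[a,b]$ and $r$ is defined below. Let $c_1=4iK(q+Q)$ and $c_2=4iKR$.

- In the first period of the test, the cumulative demands are $c_1-\epsilon_k$ and $c_2+Qa-\epsilon_k$, and backlogging is prohibitive.
- In the second period, if there is a price, product 2 has cumulative demand $c_2+Q\kappa$. It has holding cost $\gamma$ for the first form of price and backlogging cost $\gamma$ for the second.
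- In the third period, the cumulative demands are $c_1+\epsilon_k$ and $c_2+Qb+\epsilon_k$, and holding is prohibitive.

Both $c_1$ and $c_2$ grow by at least $4KR\ge QK+Q$ from one test to the next, so the demands are nonnegative.

Let $Y$, $F$ and $G$ be the numbers of mixed pallets and of full pallets of products 1 and 2 bought by the end of the second period of test $i$. Define

$$z=8iK-Y-F,\qquad x=c_1-X_1,\qquad r=G-z .$$

We call $r$ the *reading* of the test. Substitution gives

$$x=qz+R(4iK-F),\qquad X_2=c_2+Qr+x. \tag{8}$$

In particular, $(z,x)\in\mathcal L$. Cumulative deliveries never decrease, and $2\epsilon_k<Q$. So a plan that pays no prohibitive cost satisfies

$$|x|\le\epsilon_k,\qquad a\le r\le b. \tag{9}$$

Conversely, no prohibitive cost is paid if (9) holds and each test makes its purchases in its first period. Under (9), the cost of the second period differs from $Q$ times the price by at most $\gamma\epsilon_k$. This error is zero at level $s$.

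*The instance.* The tests appear in the following order. Throughout, $j$ stands for $2v$.

1. A test of level $s$ with range $[0,K]$ and price $H(K-r)^+$.
2. For each variable $v$, a test of level $j+1$ with range $[0,2p_j-1]$ and a test of level $j+2$ with range $[p_j,p_j+p_{j+1}-1]$.
3. *Separators* $0,\dots,E$, where separator $e$ has level 2 and range $[e,e]$. Between separators $e-1$ and $e$, each literal of clause $e$ has the two consecutive tests shown in Table 2. Such a test of level $k$ has range $[0,2p_{k-1}]$.
4. A test of level $s$ with range $[0,K]$ and price $Hr^+$.

| Literal | First test | Second test |
|---|---|---|
| $v$ | level $j+1$, price $(r-p_j)^+$ | level $j+2$, price $(2p_j-r)^+$ |
| $\bar v$ | level $j+2$, price $(r-p_{j+1})^+$ | level $j+1$, price $(p_j-r)^+$ |

Table 2: The tests of a literal

There are $J$ tests, and all numbers have polynomially many bits.

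*From a plan to an assignment.* Consider a plan of cost at most $\Theta$. It satisfies (9) in every test. In the two tests of level $s$ we have $x=0$, so $R$ divides $z$. Since $-K\le G-r=z\le8JK<R$, we get $z=0$ and $r=G$. If $G$ has the values $G_0$ and $G_1$ in these tests, they cost exactly $QH(K+G_1-G_0)$ together. Hence $G_1-G_0\le E$.

Suppose that $G$ had the same value at two consecutive separators. Their values of $z$ would then differ by 1, contrary to Proposition 9 with $k=2$, applied to the difference of their vectors $(z,x)$. It follows that $G_1=G_0+E$, that $G=G_0+e$ at separator $e$, and that $G=G_0$ in all tests of item 2.

Let $r_2=0$ be the reading of separator 0. For $3\le k\le2\nu+2$, let $r_k$ be the reading of the test of level $k$ in item 2. The ranges give $0\le r_k<p_k$ and $0\le r_{k+1}<2p_k$ for $2\le k\le 2\nu+1$. Since $G=G_0$ in these tests, Proposition 9 yields

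$$r_{k+1}=r_k+\delta_kp_k\qquad\text{with }\delta_k\in\{0,1\}.$$

The range at level $j+2$ forces $\delta_j+\delta_{j+1}=1$. We set $v$ true if $\delta_j=1$ and false otherwise.

Now take a literal test of level $k$, with $G=G_0+u$ and reading $r$. By (7) and (9), both $r_k+u$ and $r$ lie in $[0,2p_{k-1}]$. So its value of $z$ differs by less than $p_k$ from that of the test of level $k$ in item 2. By Proposition 9 the two values are equal, and $r=r_k+u$.

Put $\theta=r_j+u$, which lies in $[0,p_j)$ by (7). If $v$ is true, the reading is $\theta+p_j$ at both levels $j+1$ and $j+2$. If $v$ is false, it is $\theta$ at level $j+1$ and $\theta+p_{j+1}$ at level $j+2$. Let $u\le u'$ be the values in the two tests of a literal. Table 2 shows that their prices sum to

$$p_j-(u'-u)\ \text{ if the literal is true},\qquad 0\ \text{ if it is false}.$$

Exactly $o_v$ occurrences of each variable $v$ are true. Within each clause, $G$ increases once, by one unit. Hence the prices of all literal tests sum to $H-\sigma$, where $\sigma$ is the number of clauses in which this increase occurs between the two tests of a true literal. There are $6E$ literal tests, so (7) gives

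$$\big|\text{total cost}-Q\big(H(K+E+1)-\sigma\big)\big|<Q/2. \tag{10}$$

As the cost is at most $\Theta$, we obtain $\sigma>E-1$. Every clause therefore contains a true literal.

*From an assignment to a plan.* Given a satisfying assignment, put $(\delta_j,\delta_{j+1})=(1,0)$ if $v$ is true and $(0,1)$ otherwise. Start with $G=G_0=\sum_l\delta_lp_l$. In each clause, increase $G$ by one at the second test of one true literal. In test $i$, of level $k$, take

$$(z,x)=\sum_{l=k}^{2\nu+1}\delta_l\mathbf w_l,\qquad \mu=\frac{qz-x}{R},\qquad F=4iK+\mu,\qquad Y=4iK-z-\mu,$$

where an empty sum is zero. These values agree with (8). We have $0\le z\le K$ and $0\le x\le\epsilon_k<R$, so $\mu$ is an integer in $[0,K]$. Thus $F$ and $Y$ are positive and increase with $i$. Make all purchases of a test in its first period.

With $G=G_0+u$, the reading is $u+\sum_{l<k}\delta_lp_l$, which lies in the required range by (7). So (9) holds and no prohibitive cost is paid. The prices are those computed above, and (10) holds with $\sigma=E$. The cost is below $\Theta$. $\square$

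## 6. Conclusion

We have replaced the NP-hardness theorem for mixed pallet design by a classification over all constant bounds on the numbers of products, customers, periods, designs and rows. For pallets of bounded size, bounding either the number of products or the number of designs gives a polynomial algorithm. For pallets of unbounded size, the products, designs and periods must all be bounded, unless P = NP.

One class is not settled: one customer, one period and two rows per pallet, with unbounded numbers of products and designs. For it we have only a randomized pseudo-polynomial algorithm. We also leave open the approximability of the case in Proposition 10. Propositions 6, 8 and 10 use time-varying costs, so the classification may differ for stationary costs. Finally, we have assumed that the candidate designs are listed in the input. Proposition 4 also applies when all designs are allowed implicitly, but a full classification of that variant requires further work.
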